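\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\ser}[1]{\re\langle\langle #1\rangle\rangle}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}

\begin{document}

\title[Networks of Chen--Fliess Series]{A Short Proof of the Lie Derivative
Formula for Networks of Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gray and Ebrahimi-Fard showed that an additive or multiplicative network of
single-input, single-output Chen--Fliess series has a generating series whose
coefficients are iterated formal Lie derivatives. A short proof is given using
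only a recursion on word length and the product rule. It covers every coupling
that is polynomial in the node outputs and affine in the external inputs. When
the node series are locally convergent, a separate estimate shows that the
network's series is locally convergent as well, and that it sums to the unique
response of the network for short times and inputs of small $L_1$ norm.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Chen--Fliess series describes a nonlinear input-output system without
reference to a state \cite{Fliess81}. When several such systems are coupled, it
is natural to ask for a description of the same kind for the whole network.
Gray and Ebrahimi-Fard found one for additive and multiplicative networks of
single-input, single-output systems \cite[Theorems 5.1 and 5.2]{GE21}: the
network has a generating series, in the formal sense, and its coefficients are
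iterated formal Lie derivatives. Their proof builds on the universal control
system of Kawski and Sussmann \cite{KS97}. It uses the Baker--Campbell--Hausdorff
formula and Ree's criterion to set up a differential calculus on a product of
formal Lie groups, realizes the network there, and integrates repeatedly along
a trajectory. The goal here is to prove the same theorems with no group, state
equation or trajectory. Written in terms of series, the network equations are a
recursion on word length, so they have exactly one solution. The left shifts of
this solution obey the same polynomial rules as the formal Lie derivatives and
start from the same values. The product rule then forces the two to agree to
all orders.

Both ingredients have precedents. Composition products go back to Ferfera
\cite{Ferfera80}. Characterizing a closed-loop series by a fixed point equation
is standard for dynamic feedback \cite{GL05,GE17,EV23} and for static feedback
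\cite{VG21,V22}, where the equation is solved by an ultrametric contraction.
The recursion below is that contraction read one word length at a time.
Specifying series by their left shifts is the method of Rutten \cite{Rutten03}.
The correspondence between derivations and left shifts underlies Fliess's
realization theory \cite{Fliess83}, and it appears in the form closest to the
one used here, with finitely many variables, in Clemente's work on shuffle
automata \cite{Clemente25}. The simplification comes from applying this
correspondence to the fixed point, with one variable for each left shift of each
node series. Convergence was left open in \cite{GE21}. For locally convergent
nodes it was established for additive networks in \cite{GDE21}, with a sharper
growth rate than the one below, and for additive static feedback in
\cite{VG21}. A majorant argument in the same spirit is included here for all
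polynomial couplings, multiplicative ones among them.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:subst} describes
substitution into a Chen--Fliess series. The main theorem is proved in
Section~\ref{sec:networks}. Section~\ref{sec:conv} treats convergence and is not
needed for that proof. Some closing remarks follow. Statement and equation
numbers cited from \cite{GE21} are those of the arXiv version.

\section{Preliminaries}
\label{sec:prelim}

Fix the alphabet $X=\{x_0,x_1,\ldots,x_m\}$. Throughout, the indices $i,k$ run
over $0,\ldots,m$, and $j,l$ run over $1,\ldots,m$. Write $X^\ast$ for the set
of words, $|\eta|$ for the length of a word $\eta$, and $\emptyset$ for the
empty word. The formal sums $e=\sum_{\eta\in X^\ast}\langle e,\eta\rangle\eta$
with real coefficients make up $\ser{X}$. This space is a commutative,
associative algebra with unit $\one=1\emptyset$ under the \emph{shuffle
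product}, which is given on nonempty words by
\[
(x_i\eta)\sh(x_k\xi)=x_i(\eta\sh(x_k\xi))+x_k((x_i\eta)\sh\xi)
\]
\cite{Fliess81}. Polynomials in series are always evaluated with this product.
The \emph{left shift} by a word $\nu$ is defined by
$\langle\nu^{-1}e,\eta\rangle=\langle e,\nu\eta\rangle$, so that
$(\nu x_k)^{-1}=x_k^{-1}\nu^{-1}$. It is immediate from the definition of $\sh$
that each $x_i^{-1}$ is a derivation, and that the constant term
$e\mapsto\langle e,\emptyset\rangle$ is multiplicative.

For integrable functions $u=(u_0,\ldots,u_m)$ on $[0,T]$, put
\[
E_\emptyset[u]=1,\qquad
E_{x_k\nu}[u](t)=\int_0^t u_k(\tau)E_\nu[u](\tau)\,d\tau.
\]
The \emph{Chen--Fliess series} of $e$ is
$F_e[u]=\sum_\nu\langle e,\nu\rangle E_\nu[u]$. The input of a system always has
$u_0=1$. Integration by parts gives, for all words $\eta,\xi$,
\begin{equation}\label{eq:ibp}
E_\eta[u]\,E_\xi[u]=F_{\eta\sh\xi}[u].
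\end{equation}
The series $e$ is \emph{locally convergent} if
$|\langle e,\nu\rangle|\le KR^{|\nu|}|\nu|!$ for some $K,R>0$ and all $\nu$.

The following notation from \cite{GE21} is needed to state the main theorem.
Let $\A=\ser{X}^{\otimes m}$, with the shuffle product taken in each factor. The
symbol $\langle e,z_j\rangle$ stands for the tensor with $e$ in position $j$ and
$\one$ elsewhere. \emph{Evaluation at $\one_m$} is the algebra homomorphism
$\A\to\re$ sending $\langle e,z_j\rangle$ to $\langle e,\emptyset\rangle$. The
\emph{vector fields} to be used are lists of expressions
$[V]_j=\sum_k a_{jk}\,x_kz_j$ with $a_{jk}\in\A$. The \emph{formal Lie
derivative} along $V$ is $L_V=\sum_{j,k}a_{jk}\partial_{jk}$, where
$\partial_{jk}$ applies $x_k^{-1}$ in position $j$.\footnote{This is the
operator computed in \cite[(9)]{GE21}. In the third line of that display the
shift should act on $c_j$ alone, as it does in the preceding line and in the
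examples there. The factors in \cite{GE21} are taken to be locally convergent,
which has no effect on the formulas.} Thus $L_V$ is a derivation of $\A$, and
\begin{equation}\label{eq:lie}
L_V\langle e,z_j\rangle=\sum_k a_{jk}\,\langle x_k^{-1}e,z_j\rangle.
\end{equation}

\section{Formal Substitutions}
\label{sec:subst}

Let $b=(b_{ki})$ be a matrix of series, and suppose the inputs
$u_k=\sum_i F_{b_{ki}}[v]\,v_i$ are substituted into $F_e[u]$. By
\eqref{eq:ibp}, multiplying by $F_{b_{ki}}[v]$ amounts to shuffling with
$b_{ki}$. Integrating against $v_i$ amounts to prefixing the letter $x_i$.
Expanding term by term therefore produces $F_{e\circ b}[v]$, where $e\circ b$ is
as follows.

\begin{definition}\label{def:subst}
The \emph{substitution} of $b$ into $e$ is
$e\circ b=\sum_\nu\langle e,\nu\rangle(\nu\circ b)$, where
\[
\emptyset\circ b=\one,\qquad
(x_k\nu)\circ b=\sum_i x_i\big(b_{ki}\sh(\nu\circ b)\big).
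\]
\end{definition}

No word in $\nu\circ b$ is shorter than $\nu$, so every coefficient of
$e\circ b$ is a finite sum. The usual composition product and its mixed
variants \cite{Ferfera80,GL05,GE17} correspond to particular choices of $b$.

\begin{lemma}\label{le:subst}
For every $e$ and $b$:
\begin{enumerate}
\item[(a)] $\langle e\circ b,\emptyset\rangle=\langle e,\emptyset\rangle$ and
$x_i^{-1}(e\circ b)=\sum_k b_{ki}\sh\big((x_k^{-1}e)\circ b\big)$;
\item[(b)] the coefficients of $e\circ b$ on words of length at most $n$ depend
on $b$ only through its coefficients on words of length less than $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Definition~\ref{def:subst} to
$e=\langle e,\emptyset\rangle\one+\sum_k x_k(x_k^{-1}e)$. For (b), it suffices
to take $e$ to be a word and to induct on its length. A shuffle never shortens a
word, and the prefix $x_i$ lengthens it by one.
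\end{proof}

\section{Networks of Chen--Fliess Series}
\label{sec:networks}

The two interconnections of \cite{GE21} can be handled together.

\begin{definition}\label{def:network}
Let $c_j\in\ser{X_j}$, where $X_j=\{x_0,x_j\}$, be the generating series of $m$
single-input, single-output systems. Let $g_{ki}\in\re[y_1,\ldots,y_m]$ with
$g_{0i}=\delta_{0i}$. The associated \emph{polynomial network}, with external
inputs $v_1,\ldots,v_m$ and $v_0=1$, is
\begin{equation}\label{eq:network}
y_j=F_{c_j}[u],\qquad u_k=\sum_i g_{ki}(y)\,v_i.
\end{equation}
\end{definition}

A tuple of series $d=(d_1,\ldots,d_m)$ is a \emph{generating series} for the map
$v\mapsto y$ if $y_j=F_{d_j}[v]$ satisfies \eqref{eq:network} term by term. In
view of Section~\ref{sec:subst}, this means that
\begin{equation}\label{eq:fixed}
d_j=c_j\circ g(d),\qquad j=1,\ldots,m.
\end{equation}
As in \cite{GE21}, the notion is formal. Theorem~\ref{th:conv} will confirm that
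for locally convergent nodes it describes the actual input-output map.

\begin{theorem}\label{th:main}
Every polynomial network has exactly one generating series $d$. Set
$\hat c_j=\langle c_j,z_j\rangle$ and $\hat c=(\hat c_1,\ldots,\hat c_m)$, and
define vector fields $V_0,\ldots,V_m$ by
\[
[V_i]_j=\sum_{x_k\in X_j}g_{ki}(\hat c)\,x_kz_j.
\]
Then for every word $x_{i_1}\cdots x_{i_n}$, $n\ge0$,
\begin{equation}\label{eq:formula}
\langle d_j,x_{i_1}\cdots x_{i_n}\rangle
=L_{V_{i_n}}\cdots L_{V_{i_1}}\hat c_j(\one_m).
\end{equation}
\end{theorem}

\begin{proof}
The coefficients of $g(d)$ on words of length less than $n$ involve only those
of $d$ on such words. By Lemma~\ref{le:subst}(b), equation \eqref{eq:fixed}
therefore prescribes the coefficients of $d$ of each length in terms of those
of smaller length. Hence it has exactly one solution.

For each $j$ and $\nu\in X^\ast$, put
\[
d_{j,\nu}=(\nu^{-1}c_j)\circ g(d),\qquad
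h_{j,\nu}=\langle\nu^{-1}c_j,z_j\rangle,
\]
so that $d_{j,\emptyset}=d_j$ and $h_{j,\emptyset}=\hat c_j$.
Lemma~\ref{le:subst}(a) and \eqref{eq:lie} give, respectively,
\begin{equation}\label{eq:rules}
x_i^{-1}d_{j,\nu}=\sum_k g_{ki}(d)\sh d_{j,\nu x_k},\qquad
L_{V_i}h_{j,\nu}=\sum_k g_{ki}(\hat c)\,h_{j,\nu x_k}.
\end{equation}
(The second sum can be taken over all $k$ because $h_{j,\nu x_k}=0$ when
$x_k\notin X_j$.) These are two copies of one rule. To exploit this, let $\Pol$
be the ring of real polynomials in commuting variables $Y_{j,\nu}$, and let
$D_i$ be the derivation of $\Pol$ with
\[
D_iY_{j,\nu}=\sum_k g_{ki}(Y_{1,\emptyset},\ldots,Y_{m,\emptyset})\,
Y_{j,\nu x_k}.
\]
For $f\in\Pol$, write $f[d]$, $f[h]$ and $f[c]$ for the results of replacing
each $Y_{j,\nu}$ by $d_{j,\nu}$, $h_{j,\nu}$ and $\langle c_j,\nu\rangle$,
respectively. Then
\[
x_i^{-1}f[d]=(D_if)[d],\qquad L_{V_i}f[h]=(D_if)[h].
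\]
Indeed, this is \eqref{eq:rules} when $f$ is a variable, and the product rule
extends it to all $f$. Likewise,
\[
\langle f[d],\emptyset\rangle=f[c]=f[h](\one_m),
\]
since all three expressions are algebra homomorphisms in $f$ which send
$Y_{j,\nu}$ to $\langle c_j,\nu\rangle$. Consequently,
\begin{equation}\label{eq:poly}
\begin{aligned}
\langle d_j,x_{i_1}\cdots x_{i_n}\rangle
&=\langle x_{i_n}^{-1}\cdots x_{i_1}^{-1}d_j,\emptyset\rangle\\
&=(D_{i_n}\cdots D_{i_1}Y_{j,\emptyset})[c]\\
&=L_{V_{i_n}}\cdots L_{V_{i_1}}\hat c_j(\one_m).
\end{aligned}
\end{equation}
This is \eqref{eq:formula}.
\end{proof}

In the terminology of \cite{GE21}, identity \eqref{eq:formula} says that $d_j$
has the \emph{formal representation} $(\mu,\one_m,\hat c_j)$ with
$\mu(x_i)=V_i$. Theorems 5.1 and 5.2 of that paper are now special cases.

\begin{corollary}
Let $c_j\in\ser{X_j}$ and $M\in\re^{m\times m}$. Each of the following networks
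has a unique generating series $d$, and $d_j$ has the formal representation
$(\mu,\one_m,\hat c_j)$ with the vector fields shown, where $1\le i\le m$.
\begin{enumerate}
\item[(a)] For the additive network $u_j=v_j+\sum_l M_{jl}y_l$,
\[
[V_0]_j=x_0z_j+\sum_l M_{jl}\langle c_l,z_l\rangle\,x_jz_j,\qquad
[V_i]_j=\delta_{ij}\,x_jz_j.
\]
\item[(b)] For the multiplicative network $u_j=v_j\prod_l M_{jl}y_l$,
\[
[V_0]_j=x_0z_j,\qquad
[V_i]_j=\delta_{ij}\Big(\prod_l M_{jl}\langle c_l,z_l\rangle\Big)x_jz_j.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) take $g_{j0}=\sum_l M_{jl}y_l$ and $g_{ji}=\delta_{ij}$. In (b) take
$g_{j0}=0$ and $g_{ji}=\delta_{ij}\prod_l M_{jl}y_l$.
\end{proof}

\begin{example}
Take one node with $u=v+y$, and drop the node index. Here
$D_0Y_\nu=Y_{\nu x_0}+Y_\emptyset Y_{\nu x_1}$ and $D_1Y_\nu=Y_{\nu x_1}$. Hence
$D_1D_0Y_\emptyset=Y_{x_0x_1}+Y_{x_1}^2+Y_\emptyset Y_{x_1^2}$, and
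\[
\langle d,x_0x_1\rangle=\langle c,x_0x_1\rangle+\langle c,x_1\rangle^2
+\langle c,\emptyset\rangle\langle c,x_1^2\rangle,
\]
in agreement with \cite[Example 5.1]{GE21}.
\end{example}

\section{Convergence of Network Series}
\label{sec:conv}

This section goes beyond \cite{GE21}. It is assumed from now on that the nodes
are locally convergent, say $|\langle c_j,\nu\rangle|\le KR^{|\nu|}|\nu|!$ for
all $j$ and $\nu$. For $f\in\Pol$, let $\|f\|$ be the number obtained by
replacing each coefficient of $f$ by its absolute value and each $Y_{j,\nu}$ by
$KR^{|\nu|}|\nu|!$. This norm is submultiplicative, and $|f[c]|\le\|f\|$. Regard
$g_{ki}$ as an element of $\Pol$ via $y_j=Y_{j,\emptyset}$, and set
\[
q=1+\max_{k,i}\deg g_{ki},\qquad C=R\max_i\sum_k\|g_{ki}\|.
\]

\begin{lemma}\label{le:growth}
The series $d_j$ are locally convergent. Specifically, if $|\eta|=n$, then
\[
|\langle d_j,\eta\rangle|\le KC^n\prod_{r=0}^{n-1}(1+rq)\le K(qC)^n\,n!.
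\]
\end{lemma}

\begin{proof}
Give $Y_{j,\nu}$ the weight $|\nu|+1$, let weights add under multiplication, and
let $w(f)$ be the largest weight of a monomial in $f$. Since
$\|Y_{j,\nu x_k}\|=R(|\nu|+1)\|Y_{j,\nu}\|$, the inequalities
\[
\|D_if\|\le C\,w(f)\,\|f\|,\qquad w(D_if)\le w(f)+q
\]
hold when $f$ is a variable. They pass to monomials by the product rule, and
then to all $f$ by summing. Apply them $n$ times, starting from
$Y_{j,\emptyset}$, which has weight $1$ and norm $K$, and use \eqref{eq:poly}.
\end{proof}

A \emph{solution} of the network on $[0,T]$ is a pair $(u,y)$, with $u$
integrable, such that $F_{c_j}[u](t)$ converges to $y_j(t)$ for every $t$ and
the second equation in \eqref{eq:network} holds almost everywhere.

\begin{theorem}\label{th:conv}
Consider a polynomial network with locally convergent nodes, and let $v$ be an
integrable input such that
\[
\rho:=T+\sum_{j}\int_0^T|v_j(\tau)|\,d\tau<\frac{1}{2^qC}.
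\]
Then the network has exactly one solution on $[0,T]$, and its output is the
absolutely and uniformly convergent series $y_j=F_{d_j}[v]$.
\end{theorem}

\begin{proof}
For integrable $u$, put $U(t)=\sum_k\int_0^t|u_k|$. A symmetric function has
the same integral over each of the $n!$ ordered simplices in $[0,t]^n$, so
$\sum_{|\nu|=n}E_\nu[|u|](t)=U(t)^n/n!$. Therefore
\begin{equation}\label{eq:2K}
RU(t)\le\tfrac12\quad\Longrightarrow\quad
\sum_\nu|\langle c_j,\nu\rangle|\,E_\nu[|u|](t)\le2K.
\end{equation}
Define $\bar u_k=2^{q-1}\sum_i\|g_{ki}\|\,|v_i|$ and
$\bar U=\sum_k\int_0^T\bar u_k$. Then $R\bar U\le2^{q-1}C\rho<1/2$.

\emph{Existence.} For a series $a$, let
$\bar F_a=\sum_\eta|\langle a,\eta\rangle|E_\eta[|v|]$, which is nondecreasing
in $t$. Shuffles of words have nonnegative coefficients, so \eqref{eq:ibp} gives
$\bar F_{a\sh a'}\le\bar F_a\bar F_{a'}$. Also
$\bar F_{x_ia}(t)=\int_0^t|v_i|\bar F_a$. When $\bar F_a(T)$ and
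$\bar F_{a'}(T)$ are finite, absolute convergence gives
$F_{a\sh a'}[v]=F_a[v]F_{a'}[v]$ and $F_{x_ia}[v](t)=\int_0^tv_iF_a[v]$.

Since $q\le2^{q-1}$, Lemma~\ref{le:growth} shows that
$\bar F_{d_j}\le K\sum_n(qC\rho)^n\le2K$. Put $y_j=F_{d_j}[v]$,
$u_k=\sum_ig_{ki}(y)v_i$ and $b=g(d)$. Then $F_{b_{ki}}[v]=g_{ki}(y)$ and
$\bar F_{b_{ki}}\le2^{q-1}\|g_{ki}\|$. Induction on $|\nu|$ in
Definition~\ref{def:subst} yields
\[
\bar F_{\nu\circ b}\le E_\nu[\bar u],\qquad F_{\nu\circ b}[v]=E_\nu[u].
\]
By \eqref{eq:2K} applied to $\bar u$, the double series
$\sum_{\nu,\eta}\langle c_j,\nu\rangle\langle\nu\circ b,\eta\rangle E_\eta[v]$
converges absolutely. Summing it in the two possible orders gives
$F_{c_j}[u]=F_{c_j\circ b}[v]$, and this equals $y_j$ by \eqref{eq:fixed}.

\emph{Uniqueness.} Let $(u,y)$ be any solution. If $RU(t)\le1/2$, then
\eqref{eq:2K} gives $|y_j|\le2K$ on $[0,t]$. Hence $|u_k|\le\bar u_k$ there, and
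$RU(t)\le R\bar U<1/2$. As $U$ is continuous and $U(0)=0$, the function $RU$
never reaches $1/2$, and these bounds hold on all of $[0,T]$. Let $(u',y')$ be a
second solution, and put $\Delta(t)=\sum_k\int_0^t|u_k-u'_k|$. Changing one
factor of the integrand at a time, and using symmetry again, gives for $n\ge1$
\[
\sum_{|\nu|=n}\big|E_\nu[u](t)-E_\nu[u'](t)\big|
\le\frac{n\,\Delta(t)\,\bar U^{n-1}}{n!}.
\]
Thus $|y_j-y'_j|\le KR\Delta\sum_{n\ge1}n(R\bar U)^{n-1}\le4KR\Delta$. The
$g_{ki}$ are Lipschitz on $[-2K,2K]^m$, so
$\Delta(t)\le B\int_0^t\sum_i|v_i|\,\Delta$ for some constant $B$. Gronwall's
inequality gives $\Delta=0$.
\end{proof}

\begin{example}
Take one node with $u=vy$ and $c=\sum_{r\ge0}r!\,x_1^r$, so that $K=R=C=1$ and
$q=2$. Here $D_1Y_{x_1^r}=Y_\emptyset Y_{x_1^{r+1}}$. Every monomial of
$D_1^nY_\emptyset$ has weight $1+2n$ and a positive coefficient, so the first
bound in Lemma~\ref{le:growth} is attained:
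\[
\langle d,x_1^n\rangle=1\cdot3\cdots(2n-1).
\]
This extends the values $1,1,3,15$ found in the last example of \cite{GE21}.
\end{example}

\section{Conclusions and Future Work}

The generating series of a polynomial network of single-input, single-output
Chen--Fliess series was obtained from a recursion on word length, and its Lie
derivative formula from the product rule. The additive and multiplicative
theorems of \cite{GE21} are special cases, and nodes of both types may be mixed
in one network. For locally convergent nodes, the series also gives the actual
response to small inputs over short times. The constants in
Section~\ref{sec:conv} were chosen for simplicity. Finding the optimal ones for
a general polynomial coupling is not attempted here.

\end{document}
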